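# Agnostic Prediction by Refuting with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari and Livni showed that a test separating labels correlated with a class $\mathcal C$ from random labels, using independent random examples, yields an agnostic learner at polynomial cost. We ask what such a test yields when it may choose its own examples.

It need not yield a learner. We show that it characterizes *agnostic self-prediction*: guessing $f(x)$ about as well as the best concept does, from queries to $f$ at points other than $x$. The cost of this equivalence is exponential in a square root. A non-adaptive refuter with $q$ queries always gives a self-predictor with $2^{O(\sqrt q\log q)}$ queries. For some classes, $2^{\Omega(\sqrt q)}$ queries are necessary, even to predict noiseless labels with 55% accuracy. For adaptive refuters, $2^{O(q^2)}$ queries suffice.

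## 1 Introduction

A *refuter* for a concept class $\mathcal C$ decides whether some labels correlate with a member of $\mathcal C$ or are coin flips. Although it outputs one bit, Kothari and Livni [KL18] proved that it is as powerful as an agnostic learner. They compare refuters with property testers, and point out in a footnote that testers normally have membership queries, which their comparison sets aside. In this note we give these queries to the refuter.

Let $\mathcal D$ be a distribution on a finite set $X$. For $f:X\to\{\pm1\}$, put
$$\mathrm{opt}(f)=\max_{c\in\mathcal C}\ \mathbb E_{x\sim\mathcal D}[f(x)c(x)].$$
A $\delta$-refuter queries $f$ and must tell apart two cases:

- **Structure:** $f$ is any function with $\mathrm{opt}(f)\ge\delta$.
- **Noise:** $f$ is a uniformly random function.

Such a refuter need not give a learner. Take the functions on $\{\pm1\}^n$ that ignore their last $O(\log(1/\delta))$ coordinates, under the uniform distribution. Anything correlated with one of them is biased on many small subcubes, and a constant number of queries detects this. Learning the class takes $\Omega_\delta(2^n)$ queries.

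In this example one can still *predict*, provided the test point $x$ arrives before the queries are made: look at the rest of its subcube. Call an algorithm a *self-predictor* if it guesses $f(x)$ by querying $f$ at points other than $x$. It has *regret* $\rho$ if, for every $f$, its guesses have correlation at least $\mathrm{opt}(f)-\rho$ with $f$. Does every refuter give a self-predictor, and at what cost?

**Theorem 1 (Refutation with Queries = Self-Prediction, Informal).** *Fix $\delta,\varepsilon\in(0,1)$ and suppose $\mathcal D$ has no heavy points.*

1. *A self-predictor with regret $\delta$ and $Q\geq1$ queries gives a $(\delta+\varepsilon)$-refuter with $O(Q)$ queries.*
2. *A $\delta$-refuter with $q$ queries gives a self-predictor with regret $\delta+\varepsilon$. It makes $2^{O(\sqrt q\log q)}$ queries if the refuter is non-adaptive, and $2^{O(q^2)}$ queries in general.*
3. *For every large $q$, some class has a non-adaptive $\delta$-refuter with $q$ queries, yet predicting its own members with 55% accuracy takes $2^{\Omega(\sqrt q)}$ queries, even adaptively.*

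In particular, under the uniform distribution on $\{\pm1\}^n$, a family of classes can be refuted at every threshold with a number of queries independent of $n$ if and only if it can be self-predicted at every regret with a number of queries independent of $n$.

### 1.1 Comparison with [KL18] and Later Work

The reductions of [KL18] and Vadhan [Vad17] work with independent examples and have polynomial overhead. So do the later reductions from learning to yes/no oracles [DG24] and to multiaccuracy [CGK+26]. Lange and Qiao [LQ25] connect membership queries to refutation, but their queries belong to a testable learner, and their refuter receives random examples.

A non-adaptive refuter is essentially a refuter of [KL18] whose examples may have any joint distribution. Theorem 1 shows that dropping independence moves the cost of prediction from $\mathrm{poly}(q)$ to $2^{\tilde\Theta(\sqrt q)}$.

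Refuters that read the whole truth table are the tolerant natural properties of Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK17]. Their learner needs a class rich enough to compute a Nisan–Wigderson generator. Karchmer [Kar23] obtains query learners from distinguishers for specific circuit classes. We assume nothing about $\mathcal C$. We know of no earlier reduction from query refutation to prediction for arbitrary classes, and of no earlier separation between the two.

### 1.2 Discussion

**Testing versus decoding.** Self-prediction is an agnostic, average-case relative of self-correction [BLR93] and of Yao's coherence [Yao90]. It decodes random noise. Suppose $f$ is a concept $c$ with each value flipped independently with probability $\eta<1/2$. The guess at $x$ is independent of the flip at $x$, so regret $\rho$ gives expected correlation at least $1-\rho/(1-2\eta)$ with $c$ itself.

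Ordinary local testability does not imply local decodability [KV10]. By Theorem 1, a local test that separates all weakly correlated words from random words does imply this average-case form of decoding.

**Rademacher complexity.** With unlimited queries, the best regret is the mean of $\mathrm{opt}(f)$ over random $f$, by an argument of Cover [Cov65]. This is the Rademacher complexity of $\mathcal C$ on the whole domain. Theorem 1 is a query-bounded version of that identity.

**What is not settled.** Our upper bounds count queries. They use the minimax theorem and do not bound running time. For adaptive refuters, a gap remains between $2^{\Omega(\sqrt q)}$ and $2^{O(q^2)}$.

### 1.3 Proof Overview

For the upper bound, fix a prior on $f$. We reveal the domain in random batches, each containing a $\theta$ fraction of the remaining points. Each new label is predicted from revealed labels nearby, where "nearby" is defined by the refuter's query sets. We then modify the label just enough to make it unpredictable, as in Marton's coupling [Mar86] and the relabeling boosters of [KK09, Fel10]. The size of this modification equals the predictor's correlation. If the modified labels fool the refuter, no concept correlates with them, and so the predictor was nearly optimal.

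The number of queries is exponential in the number of batches. The main error comes from pairs of points in the same batch, and a direct bound on it requires $\theta\approx1/q$. However, strong correlations within a batch make the next predictions better, and the total improvement is bounded. This allows $\theta\approx1/\sqrt q$. The idea is in the spirit of the pinning lemma [Mon08, RT12] and its uses in parallel sampling [AGR24, ABC+25].

For the lower bound, a concept is close to a signed sum of six hidden integers in $[-L,L]$, each shared by a block of points. Any correlated function has block biases of order $1/L$, which $O(L^2)$ queries detect. We plant a concept so that information about a typical label must travel through $\Omega(L)$ intermediate values, with decoys costing a constant factor at each step.

Layered decoys and a guessing game on a tree come from the lower bound of Behnezhad, Roghani and Rubinstein [BRR23] for matchings. Two features of our setting call for a different analysis. The informative steps must be frequent, so that refutation stays cheap. Also, the predictor knows the entire graph and may query far away.

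### 1.4 Preliminaries

Throughout, $\mathcal C$ is a nonempty set of functions $X\to\{\pm1\}$, $q\ge1$ and $0<\varepsilon\le1/2$. Inner products and $\|\cdot\|_1$ of functions on $X$ are taken under $\mathcal D$.

**Definition 2 (Self-Predictor).** A self-predictor $P$ is a randomized algorithm that receives $x\in X$, queries $f$ on $X\setminus\{x\}$, and outputs $P^f(x)\in\{\pm1\}$. Let $\mathrm{cor}_P(f)=\mathbb E[f(x)P^f(x)]$, over $x\sim\mathcal D$ and the coins of $P$. We say $P$ has regret $\rho$ if $\mathrm{cor}_P(f)\ge\mathrm{opt}(f)-\rho$ for every $f:X\to\{\pm1\}$.

Regret $\rho$ means excess classification error at most $\rho/2$.

## 2 Refutation with Queries

**Definition 3 (Query Refuter).** A $(\delta,\beta)$-refuter is a randomized algorithm that queries $f:X\to\{\pm1\}$ and either accepts (*structure*) or rejects (*noise*), subject to:

1. **Completeness:** every $f$ with $\mathrm{opt}(f)\ge\delta$ is accepted with probability at least $2/3$.
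2. **Soundness:** a uniformly random $f$ is accepted with probability at most $\beta$, over $f$ and the coins.

A $\delta$-refuter is a $(\delta,1/3)$-refuter. It is *non-adaptive* if its queries depend only on its coins.

Repeated runs see the same random function, so reducing $\beta$ takes a short argument. We use the smoothing idea of Katz and Trevisan [KT00].

**Lemma 4 (Amplification).** *Let $s=\lceil18\ln(2/\varepsilon)\rceil$ and suppose $\max_x\mathcal D(x)\le\varepsilon^2/(2s^2q^2)$. A $\delta$-refuter with $q$ queries gives a $(\delta+\varepsilon,\varepsilon)$-refuter with $sq$ queries. Non-adaptivity is preserved.*

*Proof.* Let $H$ consist of the points queried with probability at least $\tau=\varepsilon/(s^2q)$ when $f$ is random. Then $|H|\le q/\tau$, so $\mathcal D(H)\le\varepsilon/2$. Take the majority of $s$ runs, replacing $f|_H$ by fresh random bits in each run.

The replacement changes $\mathrm{opt}$ by at most $\varepsilon$, so completeness follows from Hoeffding's inequality. On $s$ independent random functions, the majority accepts with probability at most $e^{-s/18}\le\varepsilon/2$. Our runs can be coupled with these unless two of them query the same point outside $H$. That has probability at most $\binom s2q\tau\le\varepsilon/2$. ∎

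## 3 Prediction vs Refutation

We start with the easier implication.

**Lemma 5 (Prediction implies Refutation).** *Suppose $P$ has regret $\rho$ and makes $Q$ queries, and $\sum_x\mathcal D(x)^2\le\varepsilon^2/(100(Q+1))$. Then there is a $(\rho+\varepsilon)$-refuter with $O((Q+1)/\varepsilon^2)$ queries.*

*Proof.* Estimate $Z(f)=\mathrm{cor}_P(f)$ to within $\varepsilon/4$, with confidence $5/6$, and accept if the estimate is at least $\varepsilon/2$. If $\mathrm{opt}(f)\ge\rho+\varepsilon$ then $Z(f)\ge\varepsilon$, which gives completeness.

The expected output $h_x(f)$ of $P$ at $x$ is a polynomial in $f$ of degree at most $Q$. It is bounded by $1$ and does not involve $f(x)$. Hence the Fourier coefficients of $Z$ are
$$\hat Z(U)=\sum_{x\in U}\mathcal D(x)\,\hat h_x(U\setminus\{x\}),$$
and they vanish for $|U|>Q+1$. Cauchy–Schwarz and Parseval give $\mathbb E Z^2\le(Q+1)\sum_x\mathcal D(x)^2\le\varepsilon^2/100$ for random $f$. So $\Pr[Z\ge\varepsilon/4]<1/6$, which gives soundness. ∎

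The rest of this section proves the converse.

**Theorem 6 (Prediction by Refutation).** *Let $\mathcal D$ be arbitrary. A $(\delta,\beta)$-refuter with $q$ queries gives a non-adaptive self-predictor with regret $\delta+\frac32\beta+\varepsilon$ and $Q$ queries. With $\ell=\ln(2/\varepsilon)$,*
$$\log Q=\begin{cases}O\big(\sqrt q\,\log(q/\varepsilon)\,\ell^{3/2}/\varepsilon\big)&\text{if the refuter is non-adaptive,}\\[2pt] O\big(q(q+\ell)\,\ell^2/\varepsilon\big)&\text{in general.}\end{cases}$$

Lemma 4 and Theorem 6 give part 2 of Theorem 1, after rescaling $\varepsilon$.

There are finitely many functions $f$ and finitely many deterministic non-adaptive predictors. By the minimax theorem, it suffices to achieve the stated regret on average over $f\sim\mu$, for an arbitrary known prior $\mu$. Fix $\mu$.

View the refuter as a random decision tree $A$ of depth at most $q$ that repeats no query on a path. Let $S_A$ be the set of points appearing in $A$. Then $|S_A|\le k$, where $k=q$ for a non-adaptive refuter and $k=2^q$ otherwise. Put $w(x)=\Pr[x\in S_A]$, so that $\sum_xw(x)\le k$. Let $\mathcal S_x$ be the law of $S_A$ given $x\in S_A$. If $w(x)=0$, let it be the point mass at $\{x\}$.

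The predictor has parameters $\theta,T,K$, chosen at the end.

> **The Predictor $P$**
>
> **Coins.** Set $B_0=\emptyset$ and $M_0(z)=\{z\}$ for all $z$. Write $M_t(S)=\bigcup_{z\in S}M_t(z)$. For $t=0,\dots,T-1$:
>
> 1. Form $B_{t+1}$ from $B_t$ by adding each other point independently with probability $\theta$.
> 2. For each $z$, independently draw $J$ uniformly from $[K]$ and $S_1,\dots,S_J$ from $\mathcal S_z$. Set $M_{t+1}(z)=M_t(S_1\cup\dots\cup S_J)$.
>
> Put $N_t(x)=M_t(x)\cap B_t$ and $p_t(x)=\mathbb E_\mu\big[f(x)\,\big|\,f|_{N_t(x)}\big]$.
>
> **Operation.** If the input $x$ lies in $B_{t+1}\setminus B_t$, query $N_t(x)$ and output $\mathrm{sign}\,p_t(x)$, breaking ties arbitrarily. If $x\notin B_T$, output a random sign.

The sets $M_t(x)$ contain $x$, increase with $t$, and have size at most $(kK)^t$. The predictor never queries its input, since it only queries $B_t$.

**Residual labels.** Define
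$$r_t(x)=\frac{f(x)-p_t(x)}{1+|p_t(x)|}\in[-1,1].$$
Let $G_t(x)=r_i(x)$ if $x\in B_{i+1}\setminus B_i$ for some $i<t$, and let $G_t(x)=0$ if $x\notin B_t$. Round $G_T$ to a Boolean function $g$, independently at each point, so that $g(x)$ has mean $G_T(x)$.

**Lemma 7 (Cost of Relabeling).** $\mathbb E\|f-g\|_1=\mathbb E_\mu\,\mathrm{cor}_P(f)+(1-\theta)^T$.

*Proof.* Fix the coins and use $|f(x)-g(x)|=1-f(x)g(x)$. Suppose $x\in B_{t+1}\setminus B_t$, and write $p=p_t(x)$. Given $f|_{N_t(x)}$, this quantity has mean $1-\frac{1-p^2}{1+|p|}=|p|$. That is also the conditional mean of $f(x)\,\mathrm{sign}\,p$. If $x\notin B_T$, the mean is $1$ and the predictor's correlation is $0$. ∎

It remains to show that $g$ fools the refuter. Draw $A$ independently of everything else and write $S=S_A$. Let $\omega_t$ denote the coins defining $B_i$ and $M_i$ for $i\le t$. At stage $t$, define
$$V_t=(A,\omega_t,G_t|_S),\qquad W=S\setminus B_t,\qquad r=(r_t(x))_{x\in W},$$
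$$m_t=\mathbb E[r\mid V_t],\qquad\Gamma_t=\mathbb E[rr^{\mathsf T}\mid V_t].$$
Vectors indexed by $W$ carry the ordinary Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 8 (Two Moments of the Residual).**

1. $\mathbb E\|m_t\|^2\le k/K$ *for every $t<T$.*
2. $\sum_{t<T}\mathbb E\|\Gamma_t\|_F\le k+\sqrt{kT/\theta}$.

*Proof.* For a fixed set $N$, let $v(x,N)=\mathbb E_\mu\big(\mathbb E_\mu[f(x)\mid f|_N]\big)^2$. This lies in $[0,1]$ and is nondecreasing in $N$. For fixed coins and $N\supseteq N_t(x)$, orthogonality of martingale increments gives
$$\mathbb E_\mu\big(\mathbb E_\mu[r_t(x)\mid f|_N]\big)^2\le v(x,N)-v(x,N_t(x)).\tag{3.1}$$

*Part 1.* We have $m_0=0$, so let $t\ge1$. Given $A$ and $\omega_t$, the values $G_t|_S$ are determined by $f$ on $M_{t-1}(S)\cap B_t$. Jensen's inequality and (3.1) give
$$\mathbb E\|m_t\|^2\le\sum_xw(x)\,\mathbb E\Big[v\big(x,\,N_t(x)\cup(M_{t-1}(S)\cap B_t)\big)-v(x,N_t(x))\ \Big|\ x\in S\Big].$$
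Given $x\in S$, the set $S$ acts as a $(J+1)$-st draw in the definition of $M_t(x)$. Averaging over $J\in[K]$ telescopes, so each expectation is at most $1/K$.

*Part 2.* Let $H_t$ consist of $A$, $\omega_t$, $B_{t+1}$ and the restriction of $f$ to $M_t(S)\cap B_{t+1}$. It determines $V_t$. Put $\hat r=\mathbb E[r\mid H_t]$ and $\gamma_t=\mathbb E\|\hat r\|^2$.

Given $x\in S$, the set $S$ is distributed as the first draw in the definition of $M_{t+1}(x)$. So (3.1) and monotonicity give
$$\gamma_t\le\sum_xw(x)\,\mathbb E\big[v(x,N_{t+1}(x))-v(x,N_t(x))\big],\qquad\text{and hence}\qquad\sum_{t<T}\gamma_t\le k.\tag{3.2}$$

Next we show that a large $\Gamma_t$ forces a large $\gamma_t$. Define $u\in\mathbb R^W$ by $u(z)=r_t(z)\mathbf 1[z\in B_{t+1}]/\theta$. This vector is determined by $H_t$. Write $h=\|\Gamma_t\|_F$. The selection of the new batch uses fresh coins, so
$$\mathbb E[ur^{\mathsf T}\mid V_t]=\Gamma_t,\qquad\mathbb E[uu^{\mathsf T}\mid V_t]=\Gamma_t+(\theta^{-1}-1)\,\mathrm{diag}(\Gamma_t)\preceq(h+\theta^{-1})I.$$
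Let $y=\Gamma_tu/(h+\theta^{-1})$, which is also determined by $H_t$. From $\|\hat r\|^2\ge2\,\hat r\cdot y-\|y\|^2$ we get
$$\gamma:=\mathbb E\big[\|\hat r\|^2\mid V_t\big]\ \ge\ \mathbb E\big[2\,r\cdot y-\|y\|^2\mid V_t\big]\ \ge\ \frac{h^2}{h+\theta^{-1}}.$$
Solving the quadratic gives $h\le\gamma+\sqrt{\gamma/\theta}$. By Jensen's inequality, $\mathbb Eh\le\gamma_t+\sqrt{\gamma_t/\theta}$. Now sum over $t$, using (3.2) and Cauchy–Schwarz. ∎

**Lemma 9 (The Residual Fools the Refuter).** *Suppose $\theta^2q\le1$. The refuter accepts $g$ with probability at most $\beta+\theta T\sqrt{k/K}+\mathcal E$. Here $\mathcal E=\theta^2q+\theta\sqrt{q\theta T}$ if the refuter is non-adaptive, and $\mathcal E=2\theta^2qT$ in general.*

*Proof.* Let $\Phi_A:[-1,1]^X\to[0,1]$ be the multilinear extension of the indicator that $A$ accepts. Then $\mathbb E\Phi_A(G_0)\le\beta$, and $\mathbb E\Phi_A(G_T)$ is the probability of accepting $g$.

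Fix $t$. For $y$ supported on $W$, expand $\Phi_A(G_t+y)=\sum_{U\subseteq W}a_Uy^U$, where $y^U=\prod_{x\in U}y(x)$. The coefficients are determined by $V_t$, and $\sum a_U^2\le1$ by Parseval. Averaging over the new batch,
$$\mathbb E\big[\Phi_A(G_{t+1})-\Phi_A(G_t)\big]=\mathbb E\sum_{U\ne\emptyset}a_U\,\theta^{|U|}\,r^U.\tag{3.3}$$
By Lemma 8, the terms with $|U|=1$ contribute at most $\theta\,\mathbb E\|m_t\|\le\theta\sqrt{k/K}$. We bound the other terms separately in the two cases.

*Non-adaptive refuters.* Let $r'$ be a conditionally independent copy of $r$ given $V_t$. Then $|r\cdot r'|\le q$ and $\mathbb E[(r\cdot r')^2\mid V_t]=\|\Gamma_t\|_F^2$. For $j\ge2$,
$$\sum_{|U|=j}\mathbb E[r^U\mid V_t]^2\le\frac{\|\mathbb E[r^{\otimes j}\mid V_t]\|^2}{j!}=\frac{\mathbb E[(r\cdot r')^j\mid V_t]}{j!}\le\frac{q^{j-2}\|\Gamma_t\|_F^2}{j!}.$$
Also $\sum_{j\ge2}\theta^{2j}q^{j-2}/j!\le\theta^4$. By Cauchy–Schwarz, the terms with $|U|\ge2$ contribute at most $\theta^2\,\mathbb E\|\Gamma_t\|_F$. Lemma 8 with $k=q$ bounds their sum over $t$ by $\mathcal E$.

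*Adaptive refuters.* Fix $A$, $G_t$ and $r$, and extend $r$ by zero outside $W$. Run $A$ on independent signs $\sigma(x)$ with means $G_t(x)$. Let $\xi_i=r(x_i)\sigma(x_i)$, where $x_i$ is the $i$-th query, and let $\xi_i=0$ once $A$ has stopped. Since $G_t$ vanishes on $W$, these are martingale differences bounded by $1$.

Put $Z_i=\prod_{j\le i}(1+\theta\xi_j)$. Changing the means to $G_t+\theta r$ multiplies the probability of each leaf by $Z_q$. So $\Phi_A(G_t+\theta r)=\mathbb E[\Phi_A(\sigma)Z_q]$. The part of $Z_q$ of degree at least two in $\theta$ is $\theta\sum_i\xi_i(Z_{i-1}-1)$. Its summands are orthogonal, and
$$\mathbb E(Z_{i-1}-1)^2\le(1+\theta^2)^q-1\le2\theta^2q.$$
Its $L^2$ norm is therefore at most $2\theta^2q$. This bounds the terms of (3.3) with $|U|\ge2$ at each of the $T$ stages. ∎

*Proof of Theorem 6.* Take $\theta=\varepsilon/(12\sqrt{q\ell})$ for a non-adaptive refuter and $\theta=\varepsilon/(24q\ell)$ otherwise. Let $T=\lceil\ell/\theta\rceil$ and $K=\lceil144k\ell^2/\varepsilon^2\rceil$. Then $\theta T\le2\ell$ and $(1-\theta)^T\le\varepsilon/2$. Both error terms in Lemma 9 are at most $\varepsilon/6$.

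By completeness, $\frac23\Pr[\mathrm{opt}(g)\ge\delta]\le\beta+\varepsilon/3$. Hence $\mathbb E\,\mathrm{opt}(g)\le\delta+\frac32\beta+\varepsilon/2$. Since $\mathrm{opt}(f)\le\mathrm{opt}(g)+\|f-g\|_1$, Lemma 7 gives
$$\mathbb E_\mu\,\mathrm{opt}(f)\le\mathbb E_\mu\,\mathrm{cor}_P(f)+\delta+\tfrac32\beta+\varepsilon.$$
The predictor makes at most $(kK)^T$ queries, which is the claimed bound. ∎

## 4 The Square Root Is Necessary

**Theorem 10 (Separation).** *For every $\delta\in(0,1)$ and all sufficiently large $q$, there is a class $\mathcal C$ on an arbitrarily large finite set, with $\mathcal D$ uniform, such that:*

1. *$\mathcal C$ has a non-adaptive $\delta$-refuter with $q$ queries.*
2. *Every self-predictor $P$ with $\mathrm{cor}_P(c)\ge1/10$ for all $c\in\mathcal C$ makes $2^{\Omega(\delta^2\sqrt q)}$ queries.*

We describe the class and its refuter, prove hardness on a tree, and then transfer the hardness to a finite domain.

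### 4.1 The Class and Its Refuter

A *frame* of degree $\Delta$ is a bipartite multigraph between *points* and *vertices*. Each point has a color in $[\Delta]$ and six edges, its *slots* $1,\dots,6$. Each vertex has exactly one edge for each pair of a color and a slot. Write $v_i(x)$ for the vertex in slot $i$ of $x$. A *block* is a set $\{x:v_i(x)=v\}$. For each $i$, these blocks partition the points into sets of size $\Delta$.

Let $X$ be the set of points of a finite frame. For a real function $\phi$ on the vertices, put
$$\partial\phi(x)=\sum_{i=4}^6\phi(v_i(x))-\sum_{i=1}^3\phi(v_i(x)).$$
For an integer $L\ge1$, our class is
$$\mathcal C=\big\{c:X\to\{\pm1\}\ :\ \|c-\partial\phi\|_1\le\delta/2\text{ for some }\phi\text{ with values in }[-L,L]\big\}.$$
Set $\eta=\delta/(12L)$ and $\Delta=\lceil160/\eta^2\rceil$.

**Lemma 11 (Refutation Is Easy).** *On every finite frame of degree $\Delta$, the class $\mathcal C$ has a non-adaptive $\delta$-refuter with $O(L^2/\delta^2)$ queries.*

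*Proof.* Let $b$ be the mean of $f$ on a uniformly random block. If $\langle f,c\rangle\ge\delta$ for some $c\in\mathcal C$, then $\delta/2\le\langle f,\partial\phi\rangle\le6L\,\mathbb E|b|$. So $\mathbb E|b|\ge\eta$.

We search over scales, following Levin [Lev87]. Let $\eta_j=2^{j-1}\eta$, for those $j\ge0$ with $\eta_j\le1$. Since
$$\mathbb E|b|\le\eta/2+\sum_j\eta_j\Pr[|b|\ge\eta_j],$$
some $j$ has $\Pr[|b|\ge\eta_j]\ge3^{-j-1}$.

For each $j$, the refuter picks $3^{j+2}$ random blocks. In each it queries $\lceil40(j+1)/\eta_j^2\rceil\le\Delta$ random distinct points. It accepts if some empirical mean at scale $j$ has absolute value at least $\eta_j/2$. This takes $O(\eta^{-2})$ queries in total.

Hoeffding's inequality also holds for sampling without replacement. So the probability that any estimate is off by at least its threshold $\eta_j/2$ is at most $\sum_j3^{j+2}\cdot2e^{-5(j+1)}<1/6$. The same bound holds for deviations from zero when $f$ is random, which gives soundness. Completeness fails with probability at most $e^{-3}+1/6<1/3$. ∎

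### 4.2 Hardness on a Tree

A *state* is an integer in $[-L,L]$. A *type* $(s_1,\dots,s_6,y)$ consists of six states and a label $y\in\{\pm1\}$. Let $\alpha=1/\lceil400/\delta\rceil$. Given a distribution $\nu$ on states with $\nu(0)\ge\alpha$, let $\nu_j$ be $\nu$ conditioned on $[-j,j]$.

> **The Distribution $\Pi$ on Types**
>
> 1. Choose a *radius* $j$, equal to $0$ with probability $\alpha$ and otherwise uniform in $[L]$. Independently choose a uniform label $y$.
> 2. Choose the *active pair* $(a,b)$. If $j=0$, it is $(0,0)$. Otherwise pick $\{j-1,j\}$ or $\{-j,-j+1\}$ uniformly, and order it so that $b-a=y$.
> 3. Choose *decoy pairs* $(z,z)$ and $(z',z')$, with $z,z'$ drawn independently from $\nu_j$.
> 4. Place $a,z,z'$ in slots 1–3 and $b,z,z'$ in slots 4–6, in independent uniformly random orders.

Unless $j=0$, we have $y=s_4+s_5+s_6-s_1-s_2-s_3$. All six slots have the same marginal. This marginal depends continuously on $\nu$ and gives mass at least $\alpha$ to $0$. By Brouwer's theorem, we may fix $\nu$ so that the marginal is $\nu$ itself. Every state occurs in an active pair, so $\nu$ has full support.

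**Lemma 12 (One Step).** *Let $0\le d<L$ and $|s|\le d$, and condition on $s_i=s$. Call the draw* outer *if its radius is at least $d+2$, and* inner *otherwise.*

1. *In an outer draw, slot $i$ holds a decoy, whose partner also has state $s$. The probability of an outer draw does not depend on $s$. Given an outer draw, neither does the joint law of $y$, the partner's slot and the remaining four states.*
2. *Given an inner draw, all states lie in $[-d-1,d+1]$ and $y$ is uniform. Given also $y$, each slot other than $i$ has state $0$ with probability at least $\alpha/3$.*

*Proof.* An active pair of radius at least $d+2$ cannot contain $s$. The weight of an outer draw of radius $j$ depends on $s$ only through the factor $\nu_j(s)=\nu(s)/\nu([-j,j])$. Conditioning divides by $\nu(s)$, which proves part 1.

If slot $i$ holds a decoy, or if $j=0$, the label is uniform. Otherwise the active partner is $s-1$ or $s+1$. These choices are equally likely, are both inner, and give opposite labels.

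Finally, condition on $j$, $y$, the active pair, and which pair occupies slot $i$. Fix a decoy pair that does not occupy slot $i$. Its state is $0$ with probability $\nu_j(0)\ge\alpha$. Independently, it occupies any given other slot with probability at least $1/3$. ∎

The *tree process* lives on the frame that is an infinite tree, rooted at a point $x_0$. Draw the type of $x_0$ from $\Pi$. This gives $x_0$ a label and its six vertices their states. Then continue outward. A point reached through slot $i$ from a vertex in state $s$ independently draws its type from $\Pi$ conditioned on $s_i=s$.

A *strategy* adaptively queries the labels of distinct points, anywhere in a given finite subtree. Its *transcript* is its sequence of queries and answers.

To analyze strategies we use an *alarm rule*. After each query, the rule decides whether to sound, using the queries so far, the hidden draws and extra coins. It is initially silent, and once it sounds it stays on. The strategy does not observe it. Put $\alpha'=\alpha/3$ and $\kappa_d=(1+\alpha')^{-(L-d)}$.

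**Lemma 13 (Small States Look Alike).** *Consider the subtree below a vertex $u$, cut off at some generation of vertices. Let $0\le d\le L$. There are alarm rules, one for each state $s\in[-d,d]$ of $u$, such that:*

1. *For every transcript $\tau$, the probability $\sigma(\tau)$ that its queries receive its answers with no alarm does not depend on $s$.*
2. *For every such $s$ and every randomized strategy, $\Pr[\text{alarm}]\le\kappa_d\,\mathbb E[\text{number of queries}]$.*

*Proof.* We use induction on the height, for all $d$ at once. A subtree without points is trivial. For $d=L$, sound at the first query. So let $d<L$.

Given $s$, the branches through the child points of $u$ are independent. If each branch has a rule, we sound when any of them does. The probabilities in part 1 then multiply. The bounds in part 2 add, because a strategy for the whole subtree is a randomized strategy on each branch.

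It therefore suffices to treat one child point $x$, with its five child vertices. By Lemma 12, the probability that its draw is outer does not depend on $s$. So we may prove both claims conditionally on each case.

*Outer draw.* Use the inductive rule with parameter $d$ in the subtree of the partner of $u$. Both claims follow from part 1 of Lemma 12.

*Inner draw.* Run the inductive rules with parameter $d+1$ in all five subtrees. Using extra coins, mark some of the five vertices as *excused*. Only vertices in state $0$ may be excused, and each vertex is excused with probability exactly $\alpha'$ given $s$ and $y$. Part 2 of Lemma 12 makes this possible. Our alarm sounds when an unexcused subtree sounds, or when two subtrees have sounded.

Let $\tau_1,\dots,\tau_5$ be the parts of a transcript in the five subtrees. Let $\sigma_i$ be the probability that $\tau_i$ occurs silently, which does not depend on the state of vertex $i$. Let $\pi_i$ be the total probability of $\tau_i$ when that state is $0$. Given $y$, the probability of these five parts with our alarm silent is
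$$\prod_i\sigma_i+\alpha'\sum_i(\pi_i-\sigma_i)\prod_{i'\ne i}\sigma_{i'}.$$
This does not depend on $s$, and $y$ is uniform. Part 1 follows.

For part 2, we may assume the strategy is deterministic. Let $N$ be the number of subtrees that sound during its run, and let $F=\Pr[N\ge1]$.

Condition on the type of $x$ and on the excuses. The probability that subtree $i$ sounds first is a sum over partial transcripts, consistent with $y$, whose next query lies in that subtree. Each term has the form
$$\Big(\sigma_i(\tau_i)-\sigma_i(\tau_i,+1)-\sigma_i(\tau_i,-1)\Big)\prod_{i'\ne i}\sigma_{i'}(\tau_{i'}),$$
where $(\tau_i,\pm1)$ extends $\tau_i$ by the next query and its answer. The sum depends on the conditioning only through $y$. Hence the probability that some subtree sounds and the first to do so is excused is exactly $\alpha'F$.

Let $p$ be the probability that our alarm sounds. Then $p\le F$ and $p\le(1-\alpha')F+\Pr[N\ge2]$. Therefore
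$$(1+\alpha')p\ \le\ F+\Pr[N\ge2]\ \le\ \mathbb EN\ \le\ \kappa_{d+1}\,\mathbb E[\text{number of queries}].$$
The last step applies the inductive bound to each subtree, conditionally on the type of $x$. ∎

From now on, $L$ is a multiple of $20$ and $Q=\lfloor(1+\alpha')^{L/20}/200\rfloor$.

**Lemma 14 (Prediction on the Tree Is Hard).** *A strategy making at most $Q$ queries in a finite ball around $x_0$, none of them at $x_0$, guesses the label of $x_0$ with correlation at most $0.055$.*

*Proof.* Let $d=19L/20$. The radius drawn at $x_0$ exceeds $d$ with probability at most $0.05$. Otherwise its label is uniform and its six states lie in $[-d,d]$. Run the rules of Lemma 13 in the six subtrees. The probability of each silent transcript does not depend on the type of $x_0$, so silent runs contribute zero correlation. An alarm has probability at most $\kappa_dQ\le0.005$. ∎

### 4.3 From the Tree to a Finite Domain

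We first realize the tree process locally on one fixed finite frame. Such approximations are known for free groups (see [Bow03]); we include a direct proof. We use the standard fact that every finite graph has finite covers of arbitrarily large girth.

**Lemma 15 (Finite Models).** *For every $R$ and $\lambda>0$, there is a finite frame $Y$ of degree $\Delta$ and girth greater than $2R+1$, together with a random assignment of states and labels to it, having the following property. On the radius-$R$ ball around any point, the assignment is within total variation distance $\lambda$ of the tree process.*

*Proof.* The law $\Pi$ is invariant under permuting slots within either triple, and under exchanging the triples while negating $y$. Choose a rational distribution $\Pi'$ close to $\Pi$, with the same support and symmetries. Its six marginals equal a common $\nu'$.

For a suitable large $n$, take $n$ vertices with states in exact proportions $\nu'$. For each color, take $n$ points with types in exact proportions $\Pi'$. For each color and slot, join these points to the vertices by a uniformly random bijection that respects states.

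Exploring a ball around a uniformly random point of a given color involves a bounded number of draws without replacement. As $n\to\infty$, the ball is a tree with probability tending to $1$, and its law tends to the tree process of $\Pi'$. Fix $\Pi'$ and $n$ so that this law is within $\lambda$ of the tree process of $\Pi$. Let $Y_1,\dots,Y_t$ be the equally likely outcomes of this construction.

Define a single frame $Y'$ as follows. A vertex of $Y'$ is a tuple of $t$ orderings, the $h$-th being an ordering of the vertices of $Y_h$. A point of a given color is a similar tuple of orderings of the points of that color. The maps $v_i$ act entry by entry. They are bijections on each color, so $Y'$ is a frame.

Reading entry $e$ of ordering $h$ maps $Y'$ to $Y_h$ and preserves colors and slots. For uniform $(h,e)\in[t]\times[n]$, it sends any fixed point to a uniform point of the same color in a uniform outcome. Let $Y$ be a finite cover of $Y'$ with girth greater than $2R+1$. Pull the states and labels back to $Y$ along this random map. ∎

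Distant points of $Y$ might still reveal the label of $x$. To prevent this, we pass to a mod-2 homology cover, using the description of its metric by Arzhantseva, Guentner and Špakula [AGŠ12]. We then cut the cover into cells by sampling coordinates, as in [IM98].

*Proof of Theorem 10.* Put $\lambda=\alpha/(7(6L+1))$ and choose any $R\ge1$ with $2^Q(1-\lambda)^R\le1/200$. Take $Y$ from Lemma 15, with edge set $E$.

**The domain.** Form a graph on the pairs $(w,z)$, where $w$ is a node of $Y$ and $z\in\mathbb F_2^E$. Each edge $e=ww'$ joins $(w,z)$ to $(w',z+\mathbf 1_e)$. One connected component of this graph is our frame, and $X$ is its set of points. Its radius-$R$ balls project isomorphically to those of $Y$. In particular, $|X|$ can be made arbitrarily large by increasing $R$.

For nodes $(w,z)$ and $(w',z')$ of the component, consider the edge set $z+z'$. Its odd-degree nodes are exactly $w$ and $w'$, or there are none if $w=w'$. If it has at most $R$ edges, it contains no cycle, so it is a possibly empty path from $w$ to $w'$. This path lifts to a path between the two nodes. Thus nodes at distance greater than $R$ differ in more than $R$ coordinates of $z$.

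**The planted concept.** Choose $I\subseteq E$ by keeping each edge independently with probability $\lambda$. The *cell* of $(w,z)$ is $z|_I$. Give each cell an independent copy of the random assignment on $Y$. The node $(w,z)$ takes the state or label of $w$ in the copy of its cell. Call the resulting states $\phi$ and labels $c$.

A point shares its cell with all six of its vertices, except with probability at most $6\lambda$. Also, $|c-\partial\phi|\le6L+1$ always, and in the tree process this quantity has mean $\alpha$. Hence
$$\mathbb E\|c-\partial\phi\|_1\le\alpha+7\lambda(6L+1)=2\alpha\le\delta/200.$$
By Markov's inequality, $c\in\mathcal C$ with probability at least $0.99$. A predictor with correlation at least $1/10$ on all of $\mathcal C$ therefore has
$$\mathbb E\,\mathrm{cor}_P(c)\ge0.099-0.01=0.089.\tag{4.1}$$

**The predictor.** Suppose $P$ makes at most $Q$ queries. Fix its input $x$ and its coins. Its decision tree mentions fewer than $2^Q$ points. Each one at distance greater than $R$ from $x$ shares the cell of $x$ with probability at most $(1-\lambda)^R$. So, except with probability $1/200$, none of them does.

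Condition on such a set $I$, and on the copies assigned to all other cells. Then $P$ becomes a strategy on the radius-$R$ ball around the image of $x$ in the one remaining copy. It never queries the center of that ball. Lemmas 14 and 15 give
$$\mathbb E[c(x)P^c(x)]\le0.055+2\lambda+0.005<0.07.$$
Averaging over $x$ and the coins contradicts (4.1).

Finally, take $L=\Theta(\delta\sqrt q)$ so that the refuter of Lemma 11 uses at most $q$ queries. For large $q$, we have $\log Q=\Omega(\alpha L)=\Omega(\delta^2\sqrt q)$. ∎
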